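\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\Kinf}{\mathcal{K}_{\inf}}
\newcommand{\cL}{\mathcal{L}}

\title{Perturbed Kullback--Leibler Bounds for Line Crossings of Dirichlet Processes:
Mass One Half from Above, Mass One from Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The perturbed Kullback--Leibler (KL) bounds of Henzi and D\"umbgen and of Perrault sharpen the
KL tail bound for Beta distributions and Dirichlet processes (DPs) by deleting one unit of mass,
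or more, from the base measure. We determine how much mass can be deleted if the bound is to hold
for all thresholds at once. The event considered is that the distribution function of a DP with
atomless base measure crosses, beyond the deleted part, a straight line lying above its mean.
With mass at least one, the inequality is \emph{reversed}, for every such line and every scale.
With mass one half, it holds up to the optimal factor $\sqrt2$. No larger mass is possible with a
factor independent of the scale, and we find the best factor for every scale and every mass at
least one half. As a consequence, for scale $\alpha>1$, we locate every quantile of the one-sided
Kolmogorov distance between such a DP and its base distribution to within $1/\alpha$.
\end{abstract}

\section{Introduction}

Let $(G(a))_{a\ge0}$ be a right-continuous standard Gamma process. For $\alpha>0$, the
\emph{Gamma bridge} of length $\alpha$ is
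\[
F(a)\triangleq G(a)/G(\alpha),\qquad 0\le a\le\alpha .
\]
Its marginals are $F(a)\sim\Beta(a,\alpha-a)$. Up to a time change, $F$ is the distribution
function of any Dirichlet process (DP) of scale $\alpha$ on the real line \cite{ferguson}.

Write $\kl(p,u)\triangleq p\log\frac pu+(1-p)\log\frac{1-p}{1-u}$. For $a/\alpha\le u<1$, a
\emph{perturbed KL bound} with perturbation $\eta\in[0,a]$ is an inequality
\begin{equation}\label{eq:pointwise}
\PP(F(a)\ge u)\le e^{-K_\eta(a,u)},\qquad
K_\eta(a,u)\triangleq(\alpha-\eta)\kl\Big(\frac{a-\eta}{\alpha-\eta},u\Big).
\end{equation}
The bound improves as $\eta$ grows. It was proved for $\eta=0$ by D\"umbgen \cite{dumbgen}, and
for $a\ge1$ and $\eta=1+\frac{a-1}{\alpha-a+1}$ by Henzi and D\"umbgen \cite{henzi}. Perrault
\cite{perrault} reached a larger value $S(a,\alpha-a,u)$ and carried the bound over to linear
functionals of a DP; see also \cite{perraultlong}, which discusses convex events. In particular,
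$\eta=\min(a,1)$ is always allowed.

A credible band requires control of all values of $a$ together. For the empirical distribution
function, this costs nothing: the probability of leaving a one-sided band of constant width is
at most the worst of the pointwise Hoeffding or KL bounds \cite{massart,reeve}. How far can
\eqref{eq:pointwise} be strengthened in the same way?

To make the question precise, let $\cL_\alpha$ be the set of affine functions $\ell$ with
$0<\ell(0)<1<\ell(\alpha)$. Such a line lies above the mean $a/\alpha$ and reaches $1$ at a point
$a_\ell\in(0,\alpha)$. For $0\le r<a_\ell$, we compare
\[
P_r(\ell)\triangleq\PP\big(\exists a\in[r,\alpha]:F(a)>\ell(a)\big)
\qquad\text{and}\qquad
\Phi_r(\ell,\eta)\triangleq\sup_{r\le a<a_\ell,\ a>0}e^{-K_\eta(a,\ell(a))},
\]
where $\eta=\eta(a,u)\in[0,a]$ may depend on the point $(a,u)=(a,\ell(a))$. A constant
perturbation $m$ makes sense for $a\ge m$, so we set
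\[
Q_{\alpha,m}(\ell)\triangleq P_m(\ell)/\Phi_m(\ell,m),\qquad 0\le m<a_\ell .
\]
The perturbed bound holds simultaneously along $\ell$ exactly when $Q_{\alpha,m}(\ell)\le1$.
Table~\ref{tab} summarizes what we prove about this ratio.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Perturbation & $\inf_{\alpha,\ell}Q_{\alpha,m}(\ell)$ & $\sup_{\alpha,\ell}Q_{\alpha,m}(\ell)$
& Up to a constant, $\Phi_m(\ell,m)$ is\\
\hline
$0\le m<1/2$ & $0$ & at most $\sqrt2$ & an upper bound\\ \hline
$m=1/2$ & $0$ & $\sqrt2$ & an upper bound\\ \hline
$1/2<m<1$ & $0$ & $\infty$ & neither\\ \hline
$m\ge1$ & $1$ & $\infty$ & a lower bound\\ \hline
\end{tabular}
\caption{The crossing probability divided by the worst perturbed KL bound along the line.
The extrema are over $\alpha>m$ and $\ell\in\cL_\alpha$ with $a_\ell>m$.}
\label{tab}
\end{table}

Our first result (Theorem~\ref{thm:lower}) is that $Q_{\alpha,m}(\ell)>1$ whenever $m\ge1$. Thus
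the pointwise upper bounds of \cite{henzi,perrault}, taken at any $a\ge1$, are non-asymptotic
\emph{lower} bounds on the crossing probability.

Our second result (Theorems~\ref{thm:upper} and~\ref{thm:optimal}) is that, for
$1/2\le m<\alpha$,
\begin{equation}\label{eq:C}
\sup_\ell Q_{\alpha,m}(\ell)=C(\alpha,m)\triangleq
\frac{\Gamma(\alpha)}{\Gamma(m)}\Big(\frac e{\alpha-m}\Big)^{\alpha-m}.
\end{equation}
By Stirling's formula, $C(\alpha,m)\sim\sqrt{2\pi}\,\alpha^{m-1/2}/\Gamma(m)$ as
$\alpha\to\infty$, so $1/2$ is the threshold. We also give a simultaneous bound with no factor,
whose perturbation lies between $\frac12-\frac1{4a+2}$ and $\frac12$. Finally,
Theorem~\ref{thm:line} finds the critical perturbation of each fixed line as $\alpha\to\infty$.
These critical values fill the interval $(1/2,1)$.

The closest work in method is that of Reeve \cite{reeve}, who treats the empirical distribution
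function with a reverse martingale and a saddle point. Our upper bound follows that plan, and the
martingale in our lower bound is modelled on his. The exact crossing formula used for the
optimality statements is a case of a formula of Tak\'acs \cite{takacs}. For DPs, Gaussian strong
approximations of the posterior distribution function are given in \cite{ray}. Two-sided bounds
with shifted parameters are proved in \cite{belomestny} for a single Dirichlet-weighted sum.
These works do not address the size of a simultaneous perturbation.

\subsection{Notation and preliminaries}

We write $\psi\triangleq\Gamma'/\Gamma$, and $\beta_{a,b}$ for the density of $\Beta(a,b)$.
We use the following classical property of the Gamma bridge (see, e.g., \cite{doksum}): for
$0<a<a'\le\alpha$,
\begin{equation}\label{eq:neutral}
F(a)/F(a')\sim\Beta(a,a'-a)\quad\text{is independent of }(F(s))_{s\ge a'}.
\end{equation}
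For $k>-a$, the moments of $F(a)$ are
\[
M_k(a)\triangleq\EE\big[F(a)^k\big]=\frac{\Gamma(a+k)\Gamma(\alpha)}{\Gamma(a)\Gamma(\alpha+k)} .
\]
For $a/\alpha\le u<1$ and $\eta<a$, differentiation gives
\begin{equation}\label{eq:deta}
\partial_\eta K_\eta(a,u)=\log\frac{u(\alpha-\eta)}{a-\eta}\ge0 ,
\end{equation}
and this derivative increases with $\eta$. Our constants are integrals of the function
$\rho_\eta(z)\triangleq\psi(z)-\log(z-\eta)$, $z>\eta$. Namely, for $\eta\le a$ and $0<a<\alpha$,
\begin{equation}\label{eq:rho}
\exp\int_a^\alpha\rho_\eta(z)\,dz
=\frac{\Gamma(\alpha)}{\Gamma(a)}\,
\frac{(a-\eta)^{a-\eta}\,e^{\alpha-a}}{(\alpha-\eta)^{\alpha-\eta}},
\end{equation}
with $0^0=1$. In particular, $\log C(\alpha,m)=\int_m^\alpha\rho_m$. For $m\ge1/2$ we have
$\rho_m>0$ by Proposition~\ref{prop:psi}$(i)$. Hence $C(\alpha,1/2)$ increases with $\alpha$ to
its limit $\sqrt2$.

\section{A reversed perturbed-KL bound}

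In this section we prove the lower bound. The idea is to run $F$ backwards from $F(\alpha)=1$.
In that direction its jumps point away from the line, so it meets the line without overshoot.
We use a bounded martingale for which Markov's inequality gives exactly \eqref{eq:pointwise} with
$\eta=1$. Its level curves are convex, and therefore lie above their tangents. Optional stopping
at the line then bounds the crossing probability from below.

\begin{theorem}\label{thm:lower}
Let $1\le m<\alpha$ and let $\ell\in\cL_\alpha$ satisfy $a_\ell>m$. Then
\[
\PP\big(\exists a\in[m,\alpha]:F(a)>\ell(a)\big)>
\exp\Big(-(\alpha-m)\min_{m\le a<a_\ell}\kl\Big(\frac{a-m}{\alpha-m},\ell(a)\Big)\Big),
\]
that is, $Q_{\alpha,m}(\ell)>1$. Moreover, $\inf_\ell Q_{\alpha,m}(\ell)=1$.
\end{theorem}

\begin{proof}
The process
\[
\tilde F(a)\triangleq\frac{G(a+m-1)-G(m-1)}{G(\alpha)-G(m-1)}
\]
is a Gamma bridge of length $\alpha-m+1$, and $\tilde F(a)\le F(a+m-1)$. Replacing $(F,\ell,m)$ by
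$(\tilde F,\ell(\cdot+m-1),1)$ does not increase the left-hand side and does not change the
right-hand side. So we may assume $m=1$.

Let $t\triangleq\alpha-1$ and $L(s)\triangleq\ell(1+ts)$, so that $0<L(0)<1<L(1)$. By
Proposition~\ref{prop:line}$(i)$, the function $\kl(s,L(s))$ has a unique minimizer $p$. With
$u\triangleq L(p)$, we have $0<p<u<1$, and the slope of $L$ is
\[
\frac{u(1-u)\theta}{u-p},\qquad\text{where }\theta\triangleq\log\frac{u(1-p)}{p(1-u)} .
\]
Put $\lambda\triangleq(u-p)/(1-p)\in(0,1)$. Then $1-\lambda=(1-u)/(1-p)$ and
$1-\lambda/u=e^{-\theta}$, which gives
\begin{equation}\label{eq:value}
(1-\lambda)^t\,e^{\theta tp}=e^{-t\kl(p,u)} .
\end{equation}

\emph{The martingale.} For $a\ge1$, let $H(a,y)\triangleq(1-\lambda/y)^{a-1}$ if $y>\lambda$, and
$H(a,y)\triangleq0$ otherwise. Let $1\le a<a'\le\alpha$ and $B\sim\Beta(a,a'-a)$. If
$\kappa\triangleq\lambda/y<1$, then
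\[
\EE[H(a,yB)]=\frac{\Gamma(a')}{\Gamma(a)\Gamma(a'-a)}
\int_\kappa^1(w-\kappa)^{a-1}(1-w)^{a'-a-1}dw=(1-\kappa)^{a'-1}=H(a',y).
\]
If $y\le\lambda$, both sides vanish. By \eqref{eq:neutral}, $H(a,F(a))$ is a reverse martingale on
$[1,\alpha]$. It has values in $[0,1]$ and equals $(1-\lambda)^t$ at $a=\alpha$.

\emph{Its level curve.} For $s>0$, we have $H(1+ts,y)<e^{-\theta tp}$ whenever
\[
y<\gamma(s)\triangleq\frac{\lambda}{1-e^{-\theta p/s}} .
\]
With $\xi=\theta p/(2s)$, we get $\gamma'(s)=\frac{\lambda}{\theta p}(\xi/\sinh\xi)^2$, which is
strictly increasing in $s$. Also,
\[
\gamma(p)=u,\qquad
\gamma'(p)=\frac{\lambda\theta e^{-\theta}}{p(1-e^{-\theta})^2}=\frac{u(1-u)\theta}{u-p}.
\]
So $L$ is the tangent at $p$ to the strictly convex function $\gamma$. As $\gamma(0+)=\lambda$,
it follows that
\begin{equation}\label{eq:below}
\ell(1)\le\lambda,\qquad
H(a,\ell(a))<e^{-\theta tp}\quad\text{for all }a\in(1,\alpha]\setminus\{1+tp\}.
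\end{equation}

\emph{Stopping.} Let $A$ be the event that $F(a)>\ell(a)$ for some $a\in[1,\alpha]$. On $A$, let
$\tau$ be the supremum of these $a$. Let $\tau_n$ be the largest point of the grid
$\{1+jt2^{-n}:0\le j\le2^n\}$ at which $F>\ell$, with $\tau_n=1$ if there is none. Optional
stopping on this finite grid gives $\EE[H(\tau_n,F(\tau_n))]=(1-\lambda)^t$.

Outside $A$, we have $\tau_n=1$ and $F(1)\le\ell(1)\le\lambda$, so $H(\tau_n,F(\tau_n))=0$.
On $A$, right-continuity gives $1<\tau\le a_\ell<\alpha$ and $\tau_n\uparrow\tau$. For large $n$,
\[
\ell(\tau_n)<F(\tau_n)\le F(\tau_n+t2^{-n})\le\ell(\tau_n+t2^{-n}),
\]
so $F(\tau_n)\to\ell(\tau)$. Since $H$ is continuous on $\{a>1\}$, bounded convergence yields
\[
(1-\lambda)^t=\EE\big[H(\tau,\ell(\tau))\II_A\big].
\]
On $A$ we have $F(\tau)\ge\lim_nF(\tau_n)=\ell(\tau)$, and $F(\tau)\le\ell(\tau)$ by
right-continuity. Thus $\tau=1+tp$ forces $F(1+tp)=u$, which has probability zero. Now
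\eqref{eq:below} gives $(1-\lambda)^t<e^{-\theta tp}\,\PP(A)$, and \eqref{eq:value} gives the
inequality.

For the last claim, take any $m\ge1$ and $\ell_\varepsilon(a)=\varepsilon+a/\alpha$. For each
$a\in(m,\alpha)$, we have
$\liminf_{\varepsilon\to0}\Phi_m(\ell_\varepsilon,m)\ge e^{-K_m(a,a/\alpha)}$, and the right-hand
side tends to $1$ as $a\to\alpha$. Since $P_m\le1$, we get $Q_{\alpha,m}(\ell_\varepsilon)\to1$.
\end{proof}

It matters here that $F$ is observed at all times. If $\alpha=n+1$ is an integer, then
$F(1),\dots,F(n)$ are uniform order statistics. For $\ell(a)=\varepsilon+(a-1)/n$ with
$1/n<\varepsilon<1$, it follows from \cite[Theorem~1]{reeve} that the probability of a crossing at
an \emph{integer} is at most $\Phi_1(\ell,1)$. For these lines, the bound with unit perturbation
therefore lies between the discrete and the continuous crossing probabilities.

\section{The largest simultaneous perturbation}

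We now look for the perturbations that do give an upper bound. For $a,b>0$, define
\[
T(a,b)\triangleq a-\frac{b}{e^{\psi(a+b)-\psi(a)}-1},
\qquad\text{so that}\qquad
\frac{a-T(a,b)}{a+b-T(a,b)}=e^{\psi(a)-\psi(a+b)} .
\]
This perturbation replaces the arithmetic mean of $\Beta(a,b)$ by its geometric mean inside the
divergence. Proposition~\ref{prop:psi}$(iii)$ gives the explicit bounds
\[
\frac12-\frac1{4a+2}\le T(a,b)<\min\Big(a,\frac12\Big).
\]

The proof has two steps. First, the moment bound $\inf_kM_k(a)/u^k$ holds simultaneously along a
line, because the level curves of the martingale $F(a)^k/M_k(a)$ are concave for $k\ge1$.
Second, the moment bound is compared with the perturbed KL bound through an integral of
$\rho_\eta$.

\begin{lemma}\label{lem:moment}
Let $\alpha>0$, $\ell\in\cL_\alpha$ and $0\le r<a_\ell$. There is $a_*\in[r,a_\ell)$ with $a_*>0$
such that
\[
P_r(\ell)\le\inf_{k\ge0}M_k(a_*)/\ell(a_*)^k .
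\]
\end{lemma}

\begin{proof}
Let $c$ be the slope of $\ell$. For $a\in(0,a_\ell)$, the function
$\partial_k\log M_k(a)=\psi(a+k)-\psi(\alpha+k)$ increases strictly from $-\infty$ to $0$ on
$k\in(-a,\infty)$. Hence $M_k(a)/\ell(a)^k$ is minimized at the unique solution $k(a)$ of
\[
\psi(\alpha+k)-\psi(a+k)=\log(1/\ell(a)).
\]
The function $k(\cdot)$ is continuous. It tends to $\infty$ as $a\uparrow a_\ell$, because the
right-hand side tends to $0$ and $a_\ell<\alpha$. It is bounded above as $a\downarrow0$, because
$\ell(0)<1$ and $\psi(\alpha+k)-\psi(k)\to0$ as $k\to\infty$.

Let $a_-\ge0$ be minimal such that $k(\cdot)>1$ on $(a_-,a_\ell)$. On this interval, set
\[
\Delta(a)\triangleq\frac{\psi(a+k(a))-\psi(a)}{k(a)}-\frac c{\ell(a)} .
\]
Then $\Delta(a)\to-c$ as $a\uparrow a_\ell$. If $a_->0$, then $k(a_-)=1$ and
$\Delta(a_-+)=1/a_--c/\ell(a_-)$, which is positive since $\ell(0)>0$. If $a_-=0$, then
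$\Delta(a)\ge1/(ak(a))-c/\ell(0)\to\infty$ as $a\downarrow0$. In both cases $\Delta$ has a largest
zero $a_\circ$, and it is negative on $(a_\circ,a_\ell)$.

Take $a_*\triangleq\max(a_\circ,r)$ and $k\triangleq k(a_*)>1$. Then $\Delta(a_*)(a-a_*)\le0$ for
all $a\ge r$. The function $h\triangleq M_k^{1/k}$ is concave by
Proposition~\ref{prop:psi}$(ii)$, and $h'(a_*)/h(a_*)=\Delta(a_*)+c/\ell(a_*)$. So, for $a\ge r$,
\[
h(a)\le h(a_*)\Big(1+\frac{c\,(a-a_*)}{\ell(a_*)}\Big)=h(a_*)\frac{\ell(a)}{\ell(a_*)} .
\]
Therefore $F(a)>\ell(a)$ implies $F(a)^k/M_k(a)>\ell(a_*)^k/M_k(a_*)$. By \eqref{eq:neutral},
$F(a)^k/M_k(a)$ is a non-negative reverse martingale with mean one on $(0,\alpha]$. We conclude
by Doob's maximal inequality on finite grids and the right-continuity of $F$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\alpha>0$, $\ell\in\cL_\alpha$ and $0\le r<a_\ell$.
\begin{itemize}
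\item[$(i)$] For $\eta=T(a,\alpha-a)$, we have $P_r(\ell)\le\Phi_r(\ell,\eta)$.
\item[$(ii)$] For $1/2\le m<a_\ell$, we have $P_m(\ell)\le C(\alpha,m)\,\Phi_m(\ell,m)$.
\item[$(iii)$] For $\eta=\min(a,1/2)$, we have $P_r(\ell)\le\sqrt2\,\Phi_r(\ell,\eta)$. In
particular, $Q_{\alpha,m}\le\sqrt2$ for all $m\le1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $a=a_*$ be given by Lemma~\ref{lem:moment}, with $r=m$ in case $(ii)$. Let $u\triangleq\ell(a)$
and $b\triangleq\alpha-a$, so that $a/\alpha<u<1$. For $\eta\in[0,a]$, put $s\triangleq a-\eta$ and
$t\triangleq\alpha-\eta$, and choose $k>0$ such that $u=(s+k)/(t+k)$. Then
\[
K_\eta(a,u)=t\log\frac{t+k}t-s\log\frac{s+k}s=k\log u-\int_0^k\log\frac{s+y}{t+y}\,dy .
\]
Since $\log M_k(a)=\int_0^k(\psi(a+y)-\psi(\alpha+y))\,dy$, we obtain
\begin{equation}\label{eq:gap}
\log\frac{M_k(a)}{u^k}+K_\eta(a,u)
=\int_0^k\big(\rho_\eta(a+y)-\rho_\eta(\alpha+y)\big)dy
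=\int_a^\alpha\big(\rho_\eta(z)-\rho_\eta(z+k)\big)dz .
\end{equation}

For $\eta=T(a,b)$, the first integrand is non-positive by Proposition~\ref{prop:psi}$(iii)$.
This proves $(i)$. For $\eta=m\ge1/2$, we have $\rho_m>0$, so the second integral is at most
$\int_m^\alpha\rho_m=\log C(\alpha,m)$. This proves $(ii)$.

If $a\ge1/2$, the same estimate proves $(iii)$, because $C(\cdot,1/2)<\sqrt2$. If $a<1/2$, then
$F(a)$ is stochastically smaller than $B\sim\Beta(1/2,b)$. The identity \eqref{eq:gap} only
requires $s/t<u<1$, so it applies to $B$ with $\eta=1/2$. It gives
\[
\inf_{k\ge0}M_k(a)/u^k\le\inf_{k\ge0}\EE[B^k]/u^k\le\sqrt2\,(1-u)^b=\sqrt2\,e^{-K_a(a,u)} .
\]
The last claim of $(iii)$ follows from \eqref{eq:deta}.
\end{proof}

The next theorem shows that nearly horizontal lines close to $1$ are extremal. It also covers
perturbations that depend on $a$ and $u$, as the function $S$ of \cite{perrault} does.

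\begin{theorem}\label{thm:optimal}
Let $m\ge1/2$, $r\ge0$ and $\max(m,r)<a_0<\alpha$. Let $\eta(a,u)\in[0,a]$ satisfy $\eta\ge m$ on
$(a_0-\varepsilon_0,a_0)\times(1-\varepsilon_0,1)$ for some $\varepsilon_0>0$. Then the lines
$\ell_c(a)\triangleq1-c(a_0-a)$ satisfy
\[
\liminf_{c\downarrow0}\frac{P_r(\ell_c)}{\Phi_r(\ell_c,\eta)}
\ge\exp\int_{a_0}^\alpha\rho_m(z)\,dz>1 .
\]
Consequently, Theorem~\ref{thm:upper}$(i)$ fails for every such $\eta$, and \eqref{eq:C} holds for
all $1/2\le m<\alpha$.
\end{theorem}

\begin{proof}
Let $b_0\triangleq\alpha-a_0$ and $N\triangleq\log(1/c)$. For $c<1/a_0$, we have
$\ell_c\in\cL_\alpha$ and $a_{\ell_c}=a_0$. Writing $a=a_0-h$ in
Proposition~\ref{prop:takacs}, we get
\[
P_r(\ell_c)=c^{b_0}\int_0^{a_0-r}\frac{b_0}{b_0+h}\,
\frac{\Gamma(\alpha)\,(1-ch)^{a_0-h-1}\,h^h}{\Gamma(a_0-h)\Gamma(b_0+h)}\;h^{b_0-1}e^{-Nh}\,dh .
\]
The substitution $h=y/N$ and Fatou's lemma give
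\begin{equation}\label{eq:Pc}
\liminf_{c\downarrow0}\,(N/c)^{b_0}P_r(\ell_c)\ge\Gamma(\alpha)/\Gamma(a_0).
\end{equation}

We now bound $\Phi_r(\ell_c,\eta)$. Fix $0<\varepsilon<\min(1,\varepsilon_0,a_0-m)$. Let $c$ be
small, $a=a_0-h$ and $u=\ell_c(a)=1-ch$. If $h\ge\varepsilon$, then \eqref{eq:deta} gives
\[
e^{-K_\eta(a,u)}\le e^{-K_0(a,u)}\le2^\alpha(1-u)^{b_0+h}\le2^\alpha(ca_0)^{b_0+\varepsilon}
=o\big((c/N)^{b_0}\big).
\]
If $0<h<\varepsilon$, then $\eta\ge m$. With
$W(a)\triangleq(\alpha-m)^{\alpha-m}(a-m)^{-(a-m)}(\alpha-a)^{-(\alpha-a)}$, we get
\[
e^{-K_\eta(a,u)}\le W(a)\,u^{a-m}(ch)^{b_0+h}\le W(a)\,c^{b_0}h^{b_0}e^{-Nh}
\le W(a)\Big(\frac{b_0\,c}{eN}\Big)^{b_0}.
\]
Letting $c\downarrow0$ and then $\varepsilon\downarrow0$, we find
\[
\limsup_{c\downarrow0}\,(N/c)^{b_0}\Phi_r(\ell_c,\eta)\le W(a_0)(b_0/e)^{b_0}
=\frac{(\alpha-m)^{\alpha-m}\,e^{-b_0}}{(a_0-m)^{a_0-m}} .
\]
Together with \eqref{eq:Pc} and \eqref{eq:rho}, this proves the first claim. Taking $\eta=r=m$ and
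$a_0\downarrow m$ gives $\sup_\ell Q_{\alpha,m}(\ell)\ge C(\alpha,m)$. The opposite inequality is
Theorem~\ref{thm:upper}$(ii)$.
\end{proof}

It remains to describe the range $1/2<m<1$. We do so by fixing the line and letting the scale
grow.

\begin{theorem}\label{thm:line}
Let $L$ be affine with $0<L(0)<1<L(1)$. Let $p$ minimize $\kl(s,L(s))$, and set
\[
u\triangleq L(p),\qquad\theta\triangleq\log\frac{u(1-p)}{p(1-u)},\qquad
\chi\triangleq\frac{e^\theta-1-\theta}{\theta e^\theta-e^\theta+1},\qquad
m(L)\triangleq1+\frac{\log\big(p+(1-p)\chi^2\big)}{2\log(u/p)} .
\]
Then, for every fixed $m\ge0$,
\[
\lim_{\alpha\to\infty}Q_{\alpha,m}\big(L(\cdot/\alpha)\big)=(u/p)^{m-m(L)} .
\]
As $L$ varies, $m(L)$ takes exactly the values in $(1/2,1)$, and it tends to $2/3$ as
$\theta\to0$. For every $m<1$, we have $\inf_{\alpha,\ell}Q_{\alpha,m}(\ell)=0$.
\end{theorem}

\begin{proof}
We use the notation $\phi,s_1,A_0,A_1$ of Proposition~\ref{prop:line}, so that $\chi=A_0/A_1$.
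Let $\ell=L(\cdot/\alpha)$. Write $\Gamma(y)=\sqrt{2\pi}\,y^{y-1/2}e^{-y+\omega(y)}$, where the
Stirling remainder $\omega$ is positive and decreases to $0$. Proposition~\ref{prop:takacs} gives
\[
P_m(\ell)=\sqrt{\frac\alpha{2\pi}}\int_{m/\alpha}^{s_1}g(s)\,e^{-\alpha\phi(s)}\,
e^{\omega(\alpha)-\omega(\alpha s)-\omega(\alpha-\alpha s)}\,ds,
\qquad g(s)\triangleq\frac{(L(1)-1)\sqrt{s/(1-s)}}{L(s)(1-L(s))}.
\]
The last factor of the integrand is at most $1$ and tends to $1$ uniformly near $p$. Since
$e^{-\phi}\le2(1-L)^{1-s_1}$, the function $ge^{-\phi/(1-s_1)}$ is bounded on $(0,s_1)$. So
Laplace's method applies, and Proposition~\ref{prop:line}$(ii)$ gives
\[
e^{\alpha\phi(p)}P_m(\ell)\longrightarrow\frac{g(p)}{\sqrt{\phi''(p)}}
=\frac pu\,\big(p+(1-p)\chi^2\big)^{-1/2}.
\]

Integrating \eqref{eq:deta} over $\eta\in[0,m]$ gives, for $m/\alpha<s<s_1$,
\[
m\log\frac{L(s)}s\le K_m(\alpha s,L(s))-\alpha\phi(s)\le m\log\frac{L(s)(\alpha-m)}{\alpha s-m}.
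\]
We use the upper bound at $s=p$. The lower bound is non-negative and continuous at $p$, and
$\phi-\phi(p)$ is bounded away from zero outside any neighbourhood of $p$. Hence
$e^{\alpha\phi(p)}\Phi_m(\ell,m)\to(p/u)^m$, and
\begin{equation}\label{eq:limit}
Q_{\alpha,m}(\ell)\longrightarrow(u/p)^{m-1}\big(p+(1-p)\chi^2\big)^{-1/2}=(u/p)^{m-m(L)}.
\end{equation}

Since $p/u=p+(1-p)e^{-\theta}$, we can write
\[
m(L)=1-\frac{\log\big(p+(1-p)\chi^2\big)}{2\log\big(p+(1-p)e^{-\theta}\big)} .
\]
Proposition~\ref{prop:line}$(iii)$ states that $e^{-\theta}<\chi^2<1$, so $1/2<m(L)<1$. As
$\theta\to0$, we have $\chi^2=1-2\theta/3+O(\theta^2)$, so $m(L)\to2/3$ uniformly in $p$.

Every pair $0<p<u<1$ comes from some $L$. If $u\to1$ with $p$ fixed, then $\chi\to0$ and
$m(L)\to1/2$. If $p\to0$ with $u$ fixed, then $\chi\sim1/\log(1/p)$ and $m(L)\to1$. By continuity,
all intermediate values occur. In the second regime, the limit \eqref{eq:limit} is
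$O(p^{1-m}\log(1/p))$, which tends to $0$ when $m<1$.
\end{proof}

\section{Simultaneous perturbed-KL for DPs}

We return to the setting of \cite{perrault}. Let $\Omega$ be a compact metric space, $\nu_0$ a
probability measure on $\Omega$, $X\sim\DP(\alpha\nu_0)$, and $f:\Omega\to\mathbb R$ continuous.
For a bounded measurable $g$, let $\Kinf(\nu,u,g)$ be the infimum of $\mathrm{KL}(\nu\|\mu)$ over
the probability measures $\mu$ with $\int g\,d\mu\ge u$.

Put $f_y\triangleq\II\{f\ge y\}$ and $a(y)\triangleq\alpha\nu_0(f\ge y)$. By the definition of the
DP,
\begin{equation}\label{eq:timechange}
\Big(\int f_y\,dX\Big)_{y\in\mathbb R}\overset{d}{=}\big(F(a(y))\big)_{y\in\mathbb R},
\end{equation}
and both processes are left-continuous. The upper bounds of Theorem~\ref{thm:upper} therefore
apply to every $\nu_0$, including Dirichlet distributions, with the supremum still taken over the
whole interval of values of $a$. If the law of $f$ under $\nu_0$ has no atoms, then $a(\cdot)$ maps
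onto $[0,\alpha]$ and the lower bounds apply too. The next corollary states this in the form of
\cite[Theorem~3.1]{perrault}, where the perturbation is a measure.

\begin{corollary}
Assume that the law of $f$ under $\nu_0$ has no atoms. Let $0<m<\alpha$, choose $y_m$ with
$a(y_m)=m$, and let $\eta$ be the restriction of $\alpha\nu_0$ to $\{f\ge y_m\}$. Let
$\ell\in\cL_\alpha$ satisfy $a_\ell>m$, and put $u_y\triangleq\ell(a(y))$. Then
\[
\PP\Big(\exists y\le y_m:\int f_y\,dX>u_y\Big)
=Q\,\exp\Big(-(\alpha-m)\inf_{y\le y_m}
\Kinf\Big(\frac{\alpha\nu_0-\eta}{\alpha-m},u_y,f_y\Big)\Big)
\]
with $Q=Q_{\alpha,m}(\ell)$. In particular, $Q\le\sqrt2$ if $m\le1/2$, and $Q>1$ if $m\ge1$.
\end{corollary}

\begin{proof}
By \eqref{eq:timechange}, the left-hand side is $P_m(\ell)$. For $y\le y_m$, the perturbed
distribution gives $\{f\ge y\}$ the mass $(a(y)-m)/(\alpha-m)<u_y$. Hence $(\alpha-m)\Kinf$ equals
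$K_m(a(y),u_y)$ if $a(y)<a_\ell$, and is infinite otherwise. So the exponential is
$\Phi_m(\ell,m)$. The bounds on $Q$ are Theorems~\ref{thm:upper}$(iii)$ and~\ref{thm:lower}.
\end{proof}

As an application, consider the one-sided Kolmogorov distance and the optimal Pinsker function
\cite{fedotov},
\[
D\triangleq\sup_y\big(X(f\ge y)-\nu_0(f\ge y)\big),\qquad
J(\varepsilon)\triangleq\min_{0\le p\le1-\varepsilon}\kl(p,p+\varepsilon).
\]
The function $J$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. We set $J=\infty$ on
$[1,\infty)$. The lower bound below is a converse, with constant one, to inequalities of
Dvoretzky--Kiefer--Wolfowitz type.

\begin{corollary}
Let $\alpha>1$, and assume that the law of $f$ under $\nu_0$ has no atoms. For all
$\varepsilon\in(0,1)$,
\[
e^{-(\alpha-1)J(\varepsilon+1/\alpha)}\le\PP(D>\varepsilon)\le e^{-\alpha J(\varepsilon)} .
\]
Hence, for every $\delta\in(0,1)$, the $(1-\delta)$-quantile of $D$ lies in
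$[\varepsilon_\delta-1/\alpha,\varepsilon_\delta]$, where
$\varepsilon_\delta\triangleq J^{-1}(\log(1/\delta)/\alpha)$.
\end{corollary}

\begin{proof}
We have $\PP(D>\varepsilon)=P_0(\ell)$ for $\ell(a)=\varepsilon+a/\alpha$. The upper bound follows
from Theorem~\ref{thm:upper}$(i)$ and \eqref{eq:deta}. For the lower bound, we may assume
$\varepsilon'\triangleq\varepsilon+1/\alpha<1$, so that $a_\ell>1$. Let $p<1-\varepsilon'$ attain
$J(\varepsilon')$, and let $a=1+(\alpha-1)p$. Then $p<\ell(a)\le p+\varepsilon'$, so
$K_1(a,\ell(a))\le(\alpha-1)J(\varepsilon')$. Theorem~\ref{thm:lower} with $m=1$ gives the bound.

Finally, the two bounds give $\PP(D>\varepsilon_\delta)\le\delta$, and
$\PP(D>\varepsilon)>\delta$ for $0<\varepsilon<\varepsilon_\delta-1/\alpha$.
\end{proof}

\section{Conclusion}

Along straight lines, the perturbed KL bound holds simultaneously, up to a universal factor, if
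and only if the constant perturbation is at most $1/2$. It is reversed, up to a universal factor,
if and only if the perturbation is at least $1$. We have not determined the best factor for
$m<1/2$, nor how much $T$ can be increased below $1/2$ in the bound without a factor.

\section{Appendix}

Point $(i)$ of the first proposition is standard. Point $(ii)$ is due to Elezovi\'c, Giordano and
Pe\v cari\'c \cite{egp}. We include a short convolution proof, of the kind used in \cite{qi}.

\begin{proposition}\label{prop:psi}
The following hold.
\begin{itemize}
\item[$(i)$] For $z>0$, $\psi'(z)>\frac1z+\frac1{2z^2}$ and $\psi(z)<\log z$. For $z>\frac12$,
$\psi(z)>\log(z-\frac12)$.
\item[$(ii)$] On $(0,\infty)$, the function $(\Gamma(z+k)/\Gamma(z))^{1/k}$ is concave for
$k\ge1$, and $e^{\psi(z)}$ is convex.
\item[$(iii)$] Let $a,b>0$ and $T=T(a,b)$. Then $\frac a{2a+1}\le T<\min(a,\frac12)$, and
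$\rho_T(a+y)\le\rho_T(a+b+y)$ for all $y\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
$(i)$ We have $\psi'(z)=\int_0^\infty e^{-zy}v(y)\,dy$ with $v(y)\triangleq y/(1-e^{-y})$, and
$1+y/2<v(y)<e^{y/2}$. This gives the lower bound on $\psi'$, and $\psi'(z)<1/(z-\frac12)$ for
$z>\frac12$. The bounds on $\psi$ follow by integration, since $\psi(z)-\log z\to0$ at infinity.

$(ii)$ We have $\psi(z+k)-\psi(z)=\int_0^\infty e^{-zy}w(y)\,dy$ with
$w(y)\triangleq(1-e^{-ky})/(1-e^{-y})$. For $k\ge1$,
\[
(\log w)''(y)=\frac1{4\sinh^2(y/2)}-\frac{k^2}{4\sinh^2(ky/2)}\ge0 .
\]
So $w(x)w(y-x)\le w(0+)w(y)=kw(y)$ for $0<x<y$. The function
$h(z)=(\Gamma(z+k)/\Gamma(z))^{1/k}$ therefore satisfies
\[
k^2\,\frac{h''(z)}{h(z)}=\int_0^\infty e^{-zy}\big((w*w)(y)-kyw(y)\big)dy\le0 .
\]
Similarly, $(\log v)''(y)=\frac1{4\sinh^2(y/2)}-\frac1{y^2}<0$ and $v(0+)=1$, so
$(v*v)(y)\ge yv(y)$. Hence $(\psi')^2+\psi''\ge0$, and $e^\psi$ is convex.

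$(iii)$ Let $E\triangleq e^\psi$. By the definition of $T$, the chord of $E$ through $a$ and $a+b$
is $z\mapsto\sigma(z-T)$, where $\sigma>0$ is its slope. So $T=a-E(a)/\sigma$. Since $E$ is convex
and $E(z)<z$, we have $E(a)\psi'(a)\le\sigma\le1$. By $(i)$,
\[
\frac a{2a+1}\le a-\frac1{\psi'(a)}\le T\le a-E(a)<\min\Big(a,\frac12\Big).
\]
Next, $e^{\rho_T(z)}=E(z)/(z-T)$. Beyond $a+b$, the function $E$ lies above its chord, so
$\rho_T(a+b+y)\ge\log\sigma=\rho_T(a)$. The sublevel sets of $\rho_T$ are intervals, because $E$
is convex. Thus $\rho_T(a+y)\le\max(\rho_T(a),\rho_T(a+b+y))=\rho_T(a+b+y)$.
\end{proof}

\begin{proposition}\label{prop:line}
Let $L$ be affine with slope $\sigma$ and $0<L(0)<1<L(1)$. Define $s_1$ by $L(s_1)=1$, and let
$\phi(s)\triangleq\kl(s,L(s))$ on $[0,s_1)$.
\begin{itemize}
\item[$(i)$] The function $\phi$ has a unique minimizer $p$. With $u\triangleq L(p)$ and
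$\theta\triangleq\log\frac{u(1-p)}{p(1-u)}$, we have $0<p<u<1$ and $\sigma=u(1-u)\theta/(u-p)$.
\item[$(ii)$] Let $A_0\triangleq1-\frac\theta{e^\theta-1}$ and
$A_1\triangleq\frac\theta{1-e^{-\theta}}-1$. Then
\[
L(0)=uA_0,\qquad L(1)-1=(1-u)A_1,\qquad\phi''(p)=\frac{A_0^2}p+\frac{A_1^2}{1-p}.
\]
Every pair $0<p<u<1$ arises from such a line.
\item[$(iii)$] We have $e^{-\theta/2}<A_0/A_1<1$.
\end{itemize}
\end{proposition}

\begin{proof}
We have $L(s)>s$ on $[0,1]$, and
\[
\phi'(s)=\log\frac{s(1-L(s))}{L(s)(1-s)}+\frac{\sigma(L(s)-s)}{L(s)(1-L(s))},\qquad
\phi''(s)=\frac{L(0)^2}{sL(s)^2}+\frac{(L(1)-1)^2}{(1-s)(1-L(s))^2}>0 .
\]
Also $\phi'(0+)=-\infty$ and $\phi(s_1-)=\infty$. So the minimizer is unique and interior, and
$\phi'(p)=0$ gives $(i)$.

For $(ii)$, insert $u-p=p(1-u)(e^\theta-1)=u(1-p)(1-e^{-\theta})$ and the value of $\sigma$ into
$L(0)=u-\sigma p$ and $L(1)-1=\sigma(1-p)-(1-u)$. Conversely, given $0<p<u<1$, take the line
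through $(p,u)$ with the slope in $(i)$. It satisfies the assumptions because $0<A_0<1$ and
$A_1>0$, and it has $\phi'(p)=0$.

For $(iii)$, the upper bound follows from
$(e^\theta-1)A_0=\sum_{j\ge2}\theta^j/j!$ and $(e^\theta-1)A_1=\sum_{j\ge2}(j-1)\theta^j/j!$.
The lower bound follows from
\[
(e^\theta-1)\big(e^{\theta/2}A_0-A_1\big)
=e^{\theta/2}\big(1+e^{\theta/2}\big)\big(2\sinh(\theta/2)-\theta\big)>0 .\qedhere
\]
\end{proof}

The last proposition specializes a formula of Tak\'acs \cite{takacs} to the Gamma bridge. For
completeness, we derive it from the ballot theorem \cite{takacs,kallenberg}. For a Gamma bridge
$\tilde F$ of length $b$ and $\gamma>0$, that theorem states
\begin{equation}\label{eq:ballot}
\PP\big(\tilde F(s)\le\gamma s\text{ for all }s\in[0,b]\big)=\Big(1-\frac1{\gamma b}\Big)^+ .
\end{equation}

\begin{proposition}\label{prop:takacs}
For $\ell\in\cL_\alpha$ and $0\le r<a_\ell$,
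\[
P_r(\ell)=\int_r^{a_\ell}\frac{\ell(\alpha)-1}{\alpha-a}\,\beta_{a,\alpha-a}(\ell(a))\,da .
\]
\end{proposition}

\begin{proof}
Write $\ell(a)=x+ca$. We fix $c$ and let $x$ range over $U\triangleq((1-c\alpha)^+,1-cr)$. Let
$Z(a)\triangleq F(a)-ca$ and $V(a)\triangleq\sup_{[a,\alpha]}Z$, so that $P_r(\ell)=\PP(V(r)>x)$.

Since $F$ is non-decreasing, $V$ is $c$-Lipschitz. Since $F$ is a pure jump function, $Z'=-c$
almost everywhere. Consider a point $a$ at which $Z'(a)=-c$ and $V'(a)$ exists. If $Z(a)<V(a)$,
then $V$ is constant just to the right of $a$, so $V'(a)=0$. If $Z(a)=V(a)$, then $V-Z$ is minimal
at $a$, so $V'(a)=-c$. As $V(\alpha)=1-c\alpha$, every continuous $\varphi$ with compact support
in $U$ satisfies
\[
\int_U\varphi(x)\II\{V(r)>x\}\,dx=c\int_r^\alpha\varphi(Z(a))\II\{Z(a)=V(a)\}\,da .
\]

Given $F(a)=x+ca$, the process $(F(a+\cdot)-F(a))/(1-F(a))$ is a Gamma bridge of length
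$\alpha-a$. By \eqref{eq:ballot}, for $x\in U$ the conditional probability of $Z(a)=V(a)$ is
$\frac{x+c\alpha-1}{c(\alpha-a)}$. Taking expectations proves the formula for almost every
$x\in U$.

The left-hand side of the formula is monotone in $x$. The right-hand side is continuous on $U$,
by dominated convergence after mapping $(r,a_\ell)$ affinely onto $(0,1)$: locally in $x$, the
integrand is at most a constant times $(a_\ell-a)^{b-1}$ for some $b>0$. So the formula holds for
every $x\in U$.
\end{proof}

\end{document}
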